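# Priority-Based NoCs Can Have Stretched-Exponential Latency Below Saturation

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposition models for priority-based networks-on-chip (NoCs) predict waiting times that are polynomial in $1/\varepsilon$ when every link is loaded to at most $1-\varepsilon$. We prove that no polynomial bound holds over all network sizes and traffic patterns. The failure occurs on a one-directional line with unit service times, independent Bernoulli arrivals, unbounded injection queues, and priority for flits already in the network. For every small $\varepsilon$, we construct a traffic pattern with link loads at most $1-\varepsilon$ in which 99% of the flits wait at least $\exp(\varepsilon^{-c})$ cycles in steady state. Here $c>0$ is a small absolute constant. The number of routers $N$ grows with $1/\varepsilon$, and the same flits also wait at least $N^c$ cycles. The proof iterates three transformations that turn arrival noise into ever longer periods without a free slot. It also gives an $\exp(\varepsilon^{-c})$ lower bound on the insertion cost of linear probing with deletions, for a worst-case oblivious workload, when keys are never moved.

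## 1 Introduction

Many industrial NoCs give flits that are already in the network priority over flits waiting to enter. Travel time is then deterministic, and all queuing takes place at injection. Designers want to predict this queuing from the traffic rates, without cycle-accurate simulation.

Mandal, Ayoub, Kishinevsky and Ogras [1] identified a central obstacle, which they call a *split at the high priority queue*. When some classes leave the network, the classes that continue carry an altered arrival pattern to later routers. Their model summarizes that pattern by two moments and applies the summary queue by queue. It is about 97% accurate on the rings and meshes they simulate, and it is formulated for arbitrary sizes and traffic.

A guarantee of that generality would need the effect of repeated splits to stay under control. At the least, a spare capacity of $\varepsilon$ on every link would have to keep the average waiting time polynomial in $1/\varepsilon$. This is plausible on a line with memoryless sources, which has no feedback, no head-of-line blocking and no variation in service time.

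We show that it is false. A backlogged class records the fluctuations of the classes that block it, and it keeps this record after they leave. Records can be stored, added and converted into gaps in the stream of free slots. Each round of these operations multiplies the length of the gaps and ties up only a small share of the link.

*This paper makes three contributions:*

1. A traffic pattern on a line, with link loads at most $1-\varepsilon$, in which almost all flits wait at least $\exp(\varepsilon^{-c})$ cycles (Theorem 1).
2. A stretched-exponential lower bound on the worst-case error of every model whose estimate is polynomial in $1/\varepsilon$ and $\log N$ (Corollary 1).
3. The same lower bound on the insertion cost of linear probing when keys never move and deletions follow a worst-case order fixed in advance (Corollary 2).

These are asymptotic results. The pattern is specially constructed, it uses more than $\exp(\varepsilon^{-c})$ routers, and we do not optimize $c$. They do not conflict with the accuracy measured in [1].

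Section 2 discusses earlier work, and Section 3 gives the model and the main theorem. Section 4 develops the three transformations, which Section 5 iterates. Section 6 derives the implications, and Section 7 concludes.

## 2 Related Work

NoC latency models [1–3] analyze one queue at a time, in the tradition of parametric decomposition [4]. Such approximations are known to have limits. Suresh and Whitt [5] showed by simulation that upstream variability can reappear at a distant bottleneck. Gupta et al. [6] proved that two moments of the job size do not determine the mean delay of an M/G/K queue. Both effects involve variability supplied by the input. Our sources are Bernoulli, and the network itself creates the burstiness.

Rings with spatial reuse are stable whenever their links are not overloaded [7, 8]. Coffman, Kahale and Leighton [9] proved the latency result closest to our setting. For symmetric traffic with geometric trip lengths and priority for in-ring packets, the mean wait at a fixed load stays bounded as the ring grows. Arrays with farthest-first arbitration are analyzed in [10, 11]. Exponential delays are known under adversarial injection on other topologies [12], and priorities can cause instability in networks with cyclic dependencies [13]. Our network has neither adversarial timing nor cycles.

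A line of priority routers also behaves like a linear probing hash table. At load $1-\varepsilon$, an insertion costs $\Theta(\varepsilon^{-2})$ if there are no deletions [14]. With tombstones and suitably timed rebuilds, the amortized cost of the ordered variant is $\Theta(\varepsilon^{-1}\log^{3/2}\varepsilon^{-1})$ [15, 16]. Sanders [17] studied tables in which keys never move, reported bounded costs in experiments, and asked for an analysis. Farach-Colton, Krapivin and Kuszmaul [18] noted that the dependence on the load was unknown in that setting. We know of no earlier superpolynomial lower bound for either the network or the table.

Three of our tools are borrowed. The service guarantees of Section 3.3 are a form of stochastic network calculus [19], with random service curves. The antichain argument of Section 4.3 is Erdős's method for the Littlewood–Offord problem [20]. Bandwidth is reused in our recursion as memory is reused in pebbling a tree [21].

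## 3 Overview and Background

### 3.1 Network Model and Main Result

Routers $1,\dots,N$ form a line. Link $i$ leads from router $i$ to router $i+1$ and carries at most one flit per cycle. A *class* has a source, a destination further along the line, and a rate $\nu\in(0,1)$. Its arrivals in each cycle are Bernoulli$(\nu)$, independently across cycles and classes. This is the geometric arrival model of [1]. All our proofs also hold if every class has Poisson arrivals.

Each router is the source of at most one class and has an unbounded FIFO injection queue. A flit in the network advances one link per cycle and leaves at its destination. The head of queue $i$ enters link $i$ whenever no passing flit needs that link, possibly in the cycle of its arrival.

The *waiting time* of a flit is the time it spends in its injection queue. The *load* of a link is the total rate of the classes that use it. Averages and fractions over flits weight each class by its rate.

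**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every sufficiently small $\varepsilon>0$, there are a number $N$ and a traffic pattern on the line of $N$ routers such that:*

1. *every link has load at most $1-\varepsilon$, and the average hop count is at most $1/\varepsilon$;*
2. *the network has a steady state with finite mean waiting times;*
3. *in steady state, at least 99% of the flits wait at least $\max\{\exp(\varepsilon^{-c}),\,N^c\}$ cycles.*

A line is an arc of a ring, and it is also a row of a mesh with dimension-order routing. The theorem therefore applies to sufficiently large rings and meshes.

### 3.2 Traffic Patterns as Programs

We follow the moving slots. Slot $s\in\mathbb Z$ passes router $i$ in cycle $s+i$, and we index events at each router by slot. A flit keeps its slot until it leaves the network.

For a sequence $X$ and an interval $I=(r,s]$, write $X(I)=X(r,s]=\sum_{r<u\le s}X_u$. We identify a set of slots with its indicator, and put $\ell(I)=|I|$. A class is named by its arrival sequence $A$. Its set of slots is $D_A$, and its queue length after slot $s$ is $Q_A(s)$.

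A *program* is a finite deterministic sequence of two kinds of operation: *insert* a new class, or *remove* a class that is present. The $i$th inserted class has source $i$. A class removed between insertions $i$ and $i+1$ has destination $i+1$, and classes never removed go to the last router. Thus a program with $N-1$ insertions is a traffic pattern on $N$ routers.

The *free set* consists of the slots not held by a class that is present. Its density is one minus the total rate of those classes. A program is *admissible* if this density never falls below $\varepsilon$.

When $A$ is inserted into a stationary ergodic free set $F$ whose density exceeds its rate, Loynes's construction [22] gives the steady state:

$$Q_A(s)=\sup_{r\le s}(A-F)(r,s],\qquad D_A(r,s]=A(r,s]+Q_A(r)-Q_A(s). \tag{1}$$

Applying (1) router by router defines all our processes, and they are jointly stationary and ergodic.

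Let $Z$ have increments $F-A$, and put $Z^*(s)=\sup_{u\le s}Z(u)$. By (1), the new free set $G$ satisfies

$$G(r,s]=Z^*(s)-Z^*(r). \tag{2}$$

In particular, $s\in G$ exactly when $(F-A)(r,s]>0$ for all $r<s$. Cumulative arrivals are nondecreasing, so (2) also holds for several consecutive insertions, with $A$ equal to their sum.

A subprogram *run in* $F$ starts with free set $F$ and removes only classes that it inserted itself. Its *output* is its final free set. To *capture* the output at rate $\nu$ is to insert a class of rate $\nu$ and then remove all classes left by the subprogram. The slots of the capturing class form a subset of the output.

A stationary set of slots is **$(T,\pi)$-gapped** if it meets $(0,T]$ with probability at most $\pi$. Subsets inherit this property. Our goal is a gapped free set with very large $T$ and small $\pi$.

### 3.3 Basic Service Guarantees

For $\sigma>0$ and $M\ge0$, write $Z\in\mathcal E(\sigma,M)$ if $\mathbb E\,e^{Z/\sigma}\le e^M$. For a set $F$ and a random sequence $\Psi$, write

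$$F\succeq_{\sigma,M}\Psi\quad\text{if}\quad \Psi(I)-F(I)\in\mathcal E(\sigma,M)\ \text{ for every interval } I.$$

Such a guarantee passes to supersets of $F$.

An *$n$-sum* is a constant multiple of $\ell$ plus at most $n$ distinct arrival sequences, each with sign $+$ or $-$. Its *drift* is its mean per slot. In the next two lemmas, $0<\kappa\le1$ and

$$\sigma'=\sigma+2n/\kappa,\qquad M'=M+\ln(1+2\sigma'/\kappa).$$

**Lemma 1.** *The following hold without any independence assumption on the variables $Z$, $Z_t$.*

1. *The class $\mathcal E(\sigma,M)$ grows with $\sigma$ and $M$. If $Z\in\mathcal E(\sigma,M)$, then $\Pr[Z>\sigma(M+x)]\le e^{-x}$. If also $M\ge1$, then $Z\in\mathcal E(\sigma M,1)$.*
2. *If $Z_1\in\mathcal E(\sigma_1,M)$ and $Z_2\in\mathcal E(\sigma_2,M)$, then $Z_1+Z_2\in\mathcal E(\sigma_1+\sigma_2,M)$.*
3. *Let $Z_t\in\mathcal E(\sigma,M)$ and $|I_t|=t$, for $t$ in a set of nonnegative integers. If $\Theta$ is an $n$-sum of drift at least $\kappa$, then $\sup_t\,[Z_t-\Theta(I_t)]\in\mathcal E(\sigma',M')$.*

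**Lemma 2.** *Suppose that an admissible insertion of $A$ into the free set $E$ leaves the free set $G$.*

- **(a)** *If $E\succeq_{\sigma,M}\Psi$ and $\Psi-A$ is an $n$-sum of drift at least $\kappa$, then $G\succeq_{\sigma',M'}\Psi-A$. Moreover, $Q_A(s)\in\mathcal E(\sigma',M')$ and $D_A\succeq_{\sigma',M'}A$.*
- **(b)** *If $E\succeq_{\sigma,M}\Psi$ and $A-\Psi$ is an $n$-sum of drift at least $\kappa$, then $D_A\succeq_{\sigma',M'}\Psi$.*
- **(c)** *Let $E=F-D$ with $D\subseteq F$, where $F\succeq_{\sigma_1,M}P$ and $D\succeq_{\sigma_2,M}\Psi$. Put $\sigma=\sigma_1+\sigma_2$. If $P-\Psi-A$ is an $n$-sum of drift at least $\kappa$, then $F-G\succeq_{\sigma',M'}\Psi+A$. For $\Psi=0$ one may take $\sigma_2=0$.*

**Proof:** See Appendix A.

### 3.4 Parameters and Plan of the Construction

Throughout, $K$ is a sufficiently large integer and $a=25000$. Table 1 fixes the other parameters. Apart from the factor 2 in $\delta$, each is a fixed power of $K$. Until the end of Section 5, $\varepsilon$ has the value in the table.

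**Table 1. Parameters of the construction.**

| Symbol | Value | Role |
|---|---|---|
| $\gamma$ | $K^{-2}$ | unit of failure probability |
| $\Lambda$ | $K^2$ | bound on logarithms |
| $R$ | $K^{a+17}$ | gain in density from merging |
| $m$ | $R^2K^{28}$ | classes stored per level |
| $\beta$ | $1/(K^2m)$ | half the bandwidth needed to store a class |
| $\eta$ | $m^{-4}$ | drift of the amplified signal |
| $\mu$ | $\eta/K^8$ | drift margin of the bursty class |
| $\lambda$ | $\mu/K^{a+6}$ | rate of a stored class |
| $\delta$ | $2R\lambda=2K^3\eta$ | free density after merging |
| $\varepsilon$ | $\lambda/R^{20}$ | least free density |

Every use of Lemma 1(3) or Lemma 2 in the construction has $\sigma'\le K^{3K}$ and $\kappa\ge\mu/2$. Hence we may always take $M'=M+\Lambda$.

For $0\le t\le Km$, put

$$b_t=\tfrac12-2\beta t,\qquad \hat\sigma_t=8(t+1)/\beta,\qquad \hat M_t=2(t+1)\Lambda.$$

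A free set $F$ is **regular of height $t$** if it has density $b_t+\varepsilon$ and $F\succeq_{\hat\sigma_t,\hat M_t}P_F$ for some previously inserted class $P_F$ of rate $b_t$. Note that $b_t\in[0.4,0.5]$. Also $\hat\sigma_t\hat M_t\le64K^6m^3\le1/\eta$, so

$$\mathcal E(\hat\sigma_t,\hat M_t)\subseteq\mathcal E(1/\eta,1). \tag{3}$$

The output $H$ of a subprogram run in such an $F$ is **storable** if

$$F-H\succeq_{\hat\sigma_t+4/\beta,\ \hat M_t+\Lambda}A$$

for some previously inserted class $A$ of rate $b_t-\beta$.

The construction alternates two steps. *Merging* raises the density of a gapped free set from $2\lambda$ to $\delta$ and divides its gap length by $K^2$. *Stretching* lowers the density back to $2\lambda$ and multiplies the gap length by $K^3$. A round therefore gains a factor $K$. Stretching needs random fluctuations on the scale of the current gaps, and *amplifying* supplies them.

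## 4 Canonical Transformations

### 4.1 Transformation 1: Amplifying

**Conceptual Illustration:** A backlogged class takes every slot offered to it, so it copies the fluctuations of the free set. Two such copies can be added and recorded in one class of the same rate. After $J$ rounds, the recorded signal has variance of order $2^J$ per slot.

**Proposed Transformation:** The subprogram $\mathrm{Amp}(j)$ is run in a free set $F$ with a reference sequence $P$ of rate $b$. It also defines a *signal* $\Phi$.

$\mathrm{Amp}(0)$ inserts a class $A$ of rate $b-\eta$, and its signal is $\Phi=P-A$. The subprogram $\mathrm{Amp}(j+1)$ has four steps.

1. Run $\mathrm{Amp}(j)$ in $F$ with reference $P$, obtaining the signal $\Phi_1$. Capture its output by a class $C_1$ of rate $2\eta$.
2. Insert $P'$ of rate $b-4\eta$, insert $S$ of rate $4\eta$, and remove $P'$. Call the free set $F'$.
3. Run $\mathrm{Amp}(j)$ in $F'$ with reference $P'$, obtaining the signal $\Phi_2$. Capture its output by a class $C_2$ of rate $2\eta$. Remove $S$.
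4. Insert $A$ of rate $b-3\eta$. The signal is $\Phi=P-\Phi_1-\Phi_2-A$.

**Lemma 3.** *Let $J$ be odd with $2^J\le K^{2K}$. Let $P$ be a previously inserted class of rate $b\in[0.4,0.5]$. Suppose that $F$ has density $b+\delta$ and $F\succeq_{1/\eta,1}P$.*

*Then $\mathrm{Amp}(J)$ is admissible, makes fewer than $6\cdot2^J$ insertions, and has an output $G$ of density $\delta-\eta$. Its signal $\Phi$ has drift $\eta$. It is a signed sum of between $2^J$ and $3\cdot2^J-2$ newly inserted classes, all with rates in $[\frac14,\frac12]$. Finally,*

$$G\succeq\Phi\quad\text{and}\quad F-G\succeq P-\Phi, \tag{4}$$

*both with parameters $(40J2^J/\eta,\ 7J\Lambda)$.*

**Proof:** Note that $J\le K^2$.

*Counting.* By induction, $\mathrm{Amp}(j)$ makes $6\cdot2^j-5$ insertions and its signal has drift $\eta$. The coefficient $c_j$ of the reference sequence in the signal satisfies $c_0=1$ and $c_{j+1}=1-c_j$. Hence $c_J=0$. All other terms are distinct new classes with coefficient $\pm1$. Their number satisfies $u_0=1$ and $u_{j+1}=2u_j+1+c_j$, so $2^j\le u_j\le3\cdot2^j-2$. Their rates lie between $b-(4J+3)\eta\ge\frac14$ and $b$.

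*Admissibility.* Suppose a call starts with free density $e$ above its reference rate. Its output has density $e+\eta$ at level 0 and $e-\eta$ otherwise. Its two recursive calls start with excess $e$ and $e-2\eta$. Including the captures, the free density is always at least $\delta-(2J+3)\eta\ge\varepsilon$.

*Guarantees on the inputs.* Suppose a call starts with $F\succeq_{\sigma,M}P$. Let $G_1$ be the output of its first recursive call, and let $A_1$ be the last class inserted by that call. The rate of $A_1$ is $b-\eta$ or $b-3\eta$. Lemma 2(c) with $\Psi=0$ gives

$$F-D_{C_1}\supseteq F-G_1\succeq_{\sigma+4/\eta,\,M+\Lambda}A_1.$$

The drift of $A_1-P'$ is at least $\eta$, so Lemma 2(a) gives

$$F'\supseteq D_{P'}\succeq_{\sigma+8/\eta,\,M+2\Lambda}P'.$$

The recursion has depth $J$. Thus every call starts with a guarantee for its own reference, with parameters $(9J/\eta,\,3J\Lambda)$.

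*Guarantees on the outputs.* We prove (4) for every call at level $j$, with parameters $(\sigma_j,M_j)$ defined by

$$\sigma_0=\frac{13J}{\eta},\qquad \sigma_{j+1}=2\sigma_j+\frac{9J+36\cdot2^j}{\eta},\qquad M_j=(4J+3j)\Lambda.$$

Level 0 follows from Lemma 2(a). At level $j+1$, every sum to which we apply Lemma 2 has at most $6\cdot2^j$ terms and drift at least $\eta$. Each application therefore adds at most $12\cdot2^j/\eta$ to the first parameter and $\Lambda$ to the second.

The first recursive call gives $F-D_{C_1}\succeq P-\Phi_1$. Lemma 2(a) for $P'$, followed by Lemma 2(b) for $S$, gives

$$D_S\succeq P-\Phi_1-P'.$$

The second call gives $F'-D_{C_2}\succeq P'-\Phi_2$. The free set before step 4 is the disjoint union of $D_S$ and $F'-D_{C_2}$. By Lemma 1(2),

$$F-D_{C_1}-D_{C_2}\succeq P-\Phi_1-\Phi_2.$$

Lemma 2(a) for $A$ now gives $G\succeq\Phi$. We used the induction hypothesis twice and Lemma 2 three times, so the parameters are at most $(\sigma_{j+1},M_{j+1})$.

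For the second guarantee, Lemma 2(b) gives $D_{C_1}\succeq\Phi_1$ and $D_{C_2}\succeq\Phi_2$. Lemma 2(c) with $\Psi=\Phi_1+\Phi_2$ then gives

$$F-G\succeq\Phi_1+\Phi_2+A=P-\Phi.$$

This uses the induction hypothesis twice, Lemma 2 three times and the input guarantee once. The parameters are again at most $(\sigma_{j+1},M_{j+1})$.

Solving the recurrence gives $\sigma_J/2^J\le(13+9+18)J/\eta$, and $M_J=7J\Lambda$. ∎

### 4.2 Transformation 2: Stretching

**Conceptual Illustration:** We insert a class $B$ into the amplified set. By the first guarantee in (4), its queue is rarely long. Inside a gap of the old free set there are no extra slots, so the second guarantee forces an occasional long queue. Afterwards we remove the other classes and leave very little spare capacity. Each long queue then keeps the link full for many old gap lengths.

**Proposed Transformation:** Let $F$ be regular of height $t$. Suppose a subprogram run in $F$ has output $H$ and has left a class $P$ in the network. Given $T$, choose an odd $J$ with

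$$\frac{\mu^2T}{144\ln K}\le2^J\le\frac{\mu^2T}{36\ln K}. \tag{5}$$

Extend the subprogram as follows.

1. Remove $P$. Run $\mathrm{Amp}(J)$ in $F'=H\cup D_P$ with reference $P$. Call its output $G$ and its signal $\Phi$.
2. Insert $B$ of rate $\eta-\mu$. Remove every other class that the extended subprogram has left in the network. The free set is now $F-D_B$.
3. Insert $A^-$ of rate $b_t-\beta$. Then insert $A^+$ at the rate that leaves a free set $H'$ of density $2\lambda$.

**Lemma 4.** *Suppose that $H$ has density $\delta$ and is $(T,\pi)$-gapped, where $\lambda^{-2}\le T\le K^{2K}$ and $\pi\le1$. Suppose that $P$ has rate in $[0.4,0.5]$ and $Q_P(s)\in\mathcal E(1/\eta,1)$. Then these steps are admissible, and $H'$ is storable and $(K^3T,\ \pi+4\gamma)$-gapped.*

**Proof:** By (1), $F'\succeq_{1/\eta,1}P$, so Lemma 3 applies. Steps 2 and 3 are admissible, and $A^+$ has the positive rate $\beta+\varepsilon-\eta+\mu-2\lambda$. Lemma 2(c) for $A^-$, with $\Psi=0$, shows that $H'$ is storable.

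Put $h=\mu T$ and $X=B-\Phi$. Then $X$ is an $n$-sum of drift $-\mu$, with $n=3\cdot2^J$. It involves only new classes, so **$X$ is independent of $H$**. Divide the slots into blocks $(jT,(j+1)T]$.

Call a random variable *negligible* if it belongs to $\mathcal E(41J2^J/\eta,\,8J\Lambda)$. Since

$$369J^2\Lambda\,2^J/\eta\le2^J/\mu\le h,$$

Lemma 1(1) shows that a negligible variable exceeds $h$ with probability at most $e^{-\Lambda}$.

*Step 1: the queue of $B$ is short throughout $(0,K^3T]$.* Let $Y=X+\mu\ell/2$. By (1),

$$Q_B(s)\le\sup_{r\le s}Y(r,s]+\sup_{r\le s}\Big[(\Phi-G)(r,s]-\frac{\mu(s-r)}2\Big].$$

The last supremum is negligible, by (4) and Lemma 1(3).

Both $Y$ and $\tilde Y=-Y-\mu\ell$ are $n$-sums of drift $-\mu/2$. Fix the right endpoint $e$ of a block. By the moment bound (8) in Appendix A, $\exp(\mu Y(r,e]/2n)$ is a supermartingale as $r$ decreases. The maximal inequality and (5) give

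$$\Pr\Big[\sup_{r\le e}Y(r,e]>h\Big]\le\exp(-\mu h/2n)\le K^{-6}.$$

The same holds for $\tilde Y$. Outside these two events, every $s$ in the block and every $r\le s$ satisfy

$$Y(r,s]=Y(r,e]+\tilde Y(s,e]+\mu(e-s)\le3h.$$

Hence $Q_B(s)\le4h$ on all of $(0,K^3T]$, except with probability at most $2K^{-3}+K^3Te^{-\Lambda}$.

*Step 2: the queue of $B$ was long at an earlier slot.* Consider the $K^{a+3}$ blocks in $(-K^{a+3}T,0]$. Call a block *clean* if it misses $H$. By Markov's inequality for the number of other blocks, at least $K^{a+1}$ blocks are clean, except with probability at most $\pi/(1-\gamma)\le\pi+2\gamma$.

For a block $I$, the variable $X(I)$ has mean $-h$ and variance at least

$$\tfrac3{16}2^JT\ge h^2/(768\ln K).$$

The level $7h$ is thus at most $8\sqrt{768\ln K}$ standard deviations above the mean. The normal tail there is at least $K^{-24576-o(1)}$. Each Bernoulli or Poisson summand of $X(I)$ has third absolute central moment at most twice its variance. The Berry–Esseen theorem therefore bounds the error of the normal approximation by $O(\sqrt{\ln K}/h)$. Since $h\ge\mu/\lambda^2\ge K^{2a}$, we obtain

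$$\Pr[X(I)\ge7h]\ge K^{-a}.$$

These events are independent across blocks and independent of $H$. Given $K^{a+1}$ clean blocks, one of them has $X(I)\ge7h$, except with probability at most $e^{-K}$.

On a clean block $I=(r-T,r]$, we have $F'(I)=D_P(I)\le P(I)+Q_P(r-T)$. Consequently,

$$Q_B(r)\ge(B-G)(I)\ge X(I)-\Big\{Q_P(r-T)+(P-\Phi)(I)-(F'-G)(I)\Big\}.$$

For every fixed block, the term in braces is negligible by (4) and Lemma 1(2). Take a union bound over all $K^{a+3}$ blocks. Then some $r\in(-K^{a+3}T,0]$ has $Q_B(r)\ge6h$, except with probability at most

$$\pi+2\gamma+e^{-K}+K^{a+3}e^{-\Lambda}.$$

*Step 3: the spare capacity cannot absorb the difference.* Let $W=(-K^{a+3}T,K^3T]$, which has length $L\le2K^{a+3}T$. Put

$$U=F-B-A^--A^+=(F-P_F)+V,\qquad V=P_F-B-A^--A^+.$$

The maxima below range over subintervals of $W$, including the empty one.

The sequence $V$ has independent increments, drift $2\lambda-\varepsilon>0$, and variance at most 1 per slot. Doob's $L^2$ inequality gives

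$$\mathbb E\max_IV(I)\le(2\lambda-\varepsilon)L+4\sqrt L.$$

Let $\Delta=\max_I(P_F-F)(I)$. By regularity, (3) and Jensen's inequality,

$$\mathbb E\Delta\le\big(1+2\ln(L+1)\big)/\eta\le\Lambda/\eta.$$

The complement of $I$ in $W$ consists of at most two intervals, so $(F-P_F)(I)\le(F-P_F)(W)+2\Delta$. The mean of $(F-P_F)(W)$ is $\varepsilon L$. Using Table 1 and $T\ge\lambda^{-2}$, we get

$$\mathbb E\max_IU(I)\le2\lambda L+4\sqrt L+2\Lambda/\eta\le6K^{-3}h.$$

Thus $U(I)\le h$ for all $I\subseteq W$, except with probability at most $6K^{-3}$.

*Conclusion.* The three exceptional probabilities sum to at most $\pi+4\gamma$. Outside them, take $r$ from Step 2. Every $s\in(0,K^3T]$ satisfies

$$(F-D_B-A^--A^+)(r,s]=U(r,s]-Q_B(r)+Q_B(s)\le h-6h+4h<0.$$

By (2), no such $s$ belongs to $H'$. ∎

### 4.3 Transformation 3: Merging

**Conceptual Illustration:** Suppose a class holds no slot in some window. Replacing it by a fresh class of the same rate tilts the process $Z$ of (2) downward across that window. Replacing a random subset of many such classes produces a large random tilt. Two separated blocks are then unlikely to have nearly equal maxima of $Z$, so the free slots gather in one place. The stored classes may depend on each other in any way.

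**Proposed Transformation:** Let $C_1,\dots,C_m$ be classes of rate $\nu$ in the network. For a set $\mathcal S\subseteq\{1,\dots,m\}$, remove all $C_i$ with $i\in\mathcal S$. Then insert a new class $A_i$ of rate $\nu$ for each $i\in\mathcal S$. Call the resulting free set $H_{\mathcal S}$. The free density returns to its initial value and never falls below it.

**Lemma 5.** *Suppose that the free set $G$ has density $2R\nu$, and that each $D_{C_i}$ is $(K^2T,\pi)$-gapped, where $\nu T\ge K^{-4}$ and $\pi\le1$. Then for some deterministic $\mathcal S$, the set $H_{\mathcal S}$ is $(T,\ \pi+6\gamma)$-gapped.*

**Proof:** Generate all of $A_1,\dots,A_m$, and choose $\mathcal S$ uniformly at random, independently of all arrivals. Divide $W=(0,K^2T]$ into $K^2$ blocks of length $T$. Call $i$ *silent* if $D_{C_i}$ misses $W$, and put $x=2R\nu K^4T$. Markov's inequality gives

$$\Pr[\text{fewer than }\gamma m\text{ indices are silent}]\le\pi+2\gamma,\qquad \Pr[H_{\mathcal S}(W)>x]\le\gamma. \tag{6}$$

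Fix two non-adjacent blocks $I$ and $I'$, with $I$ first, and a block $I''$ between them. Define

$$Z_{\mathcal S}(s)=\Big(G+\sum_{i\in\mathcal S}(D_{C_i}-A_i)\Big)(0,s],\qquad \psi(\mathcal S)=\max_{I'}Z_{\mathcal S}-\max_IZ_{\mathcal S}.$$

If a block meets $H_{\mathcal S}$, then by (2) the maximum of $Z_{\mathcal S}$ on it equals the running maximum at its end. So if both $I$ and $I'$ meet $H_{\mathcal S}$ and $H_{\mathcal S}(W)\le x$, then $\psi(\mathcal S)\in(0,x]$.

Call $i$ *useful* if it is silent and $A_i(I'')\ge w:=\nu T/2$. Adding a useful index to $\mathcal S$ subtracts the nondecreasing function $A_i(0,\cdot\,]$ from $Z_{\mathcal S}$ on $W$. This lowers $\psi$ by at least $w$.

The Paley–Zygmund inequality gives

$$\Pr[A_i(I'')\ge w]\ge\frac{\nu T}{4(1+\nu T)}\ge\frac1{8K^4}.$$

The $A_i$ are independent of each other and of the set of silent indices. Given at least $\gamma m$ silent indices, Chebyshev's inequality shows that the number $m'$ of useful indices is at least $m/(16K^6)$, except with probability at most $32K^6/m$.

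Now condition on all arrivals, and on which non-useful indices belong to $\mathcal S$. The subsets of useful indices that put $\psi$ in a given half-open interval of length $w$ form an antichain. By Sperner's theorem, an antichain contains at most a fraction $1/\sqrt{m'}$ of all subsets. The interval $(0,x]$ is the union of $x/w=4RK^4$ such intervals. When $m'\ge m/(16K^6)$, the conditional probability that $\psi\in(0,x]$ is therefore at most

$$4RK^4\cdot\frac{4K^3}{\sqrt m}=16K^{-7}.$$

There are fewer than $K^4$ pairs of blocks, and $K^4(16K^{-7}+32K^6/m)\le\gamma$. Together with (6), this shows that at most two blocks meet $H_{\mathcal S}$, except with probability at most $\pi+4\gamma$.

By stationarity, the probability that $(0,T]$ meets $H_{\mathcal S}$ equals the expected fraction of blocks that do. It is at most $\pi+6\gamma$. Some fixed $\mathcal S$ achieves this bound. ∎

## 5 Generalization to an Arbitrary Number of Levels

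Stretching requires $T\ge\lambda^{-2}$, so we first obtain an initial gap length by merging alone. Put

$$T_k=K^{k-42}/\varepsilon,\qquad \pi_k=(121+10k)\gamma\qquad(0\le k\le K).$$

Since $1/\lambda=R^9K^{109}$ and $1/\varepsilon=R^{20}/\lambda$, we have $T_0\ge K^2\lambda^{-2}$. For large $K$, we also have $K^K\le T_K\le K^{2K}$ and $\pi_K\le11/K$.

**Lemma 6.** *In any free set of density at least $\beta$ produced by a program, there is an admissible subprogram with $K^{O(1)}$ insertions whose output has density $2\lambda$ and is $(T_0,\pi_0)$-gapped.*

**Proof:** Let $\nu_i=\varepsilon R^i$ and $\tau_i=K^{-2i-2}/\varepsilon$. Any class of rate $\nu_0$ has a $(\tau_0,\gamma)$-gapped set of slots, by Markov's inequality.

Suppose we can produce a class of rate $\nu_i$ whose slots are $(\tau_i,(6i+1)\gamma)$-gapped, leaving no other new class behind. Do this $m$ times. Then insert one class to lower the free density to $2\nu_{i+1}$. Since $\nu_i\tau_{i+1}\ge K^{-4}$, Lemma 5 gives a $(\tau_{i+1},(6i+7)\gamma)$-gapped output. Capturing it at rate $\nu_{i+1}$ completes the induction.

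Stop at $i+1=20$, just before the last capture. Here $\nu_{20}=\lambda$ and $\tau_{20}=T_0$. The classes stored at any one time have total rate at most $m\sum_{i<20}\nu_i\le m\lambda<\beta-2\lambda$. Thus each lowering of the free density is possible, and all steps are admissible. ∎

Algorithm 1 combines the transformations. It stores $m$ gapped classes and restores a regular free set between consecutive ones.

---

**Algorithm 1.** $\mathrm{Build}(k)$, run in a regular set $F$ of height $t$.

If $k=0$, insert a class of rate $b_t-\beta$ and apply Lemma 6 in the remaining free set.

If $k\ge1$, put $F_0=F$ and proceed as follows.

1. For $i=1,\dots,m$:
   - Run $\mathrm{Build}(k-1)$ in $F_{i-1}$. Capture its output by a class $C_i$ of rate $\lambda$.
   - Insert a class $P_i$ of rate $b_{t+i}$.
   - If $i<m$, insert a class that lowers the free density to $\varepsilon$. Then remove $P_i$ and call the free set $F_i$.
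   - If $i=m$, insert a class that lowers the free density to $\delta$.
2. Apply Transformation 3 to $C_1,\dots,C_m$, with the set $\mathcal S$ given by Lemma 5 for $T=T_{k-1}/K^2$.
3. Apply Transformation 2 with the regular set $F$, the class $P=P_m$, and the same $T$.

---

**Lemma 7.** *Let $0\le k\le K$, and let $F$ be regular of height $t\le(K-k)m$. Then $\mathrm{Build}(k)$ is admissible. Its output has density $2\lambda$, is storable, and is $(T_k,\pi_k)$-gapped.*

**Proof:** For $k=0$, the first insertion leaves density $\beta+\varepsilon$, so Lemma 6 applies. Lemma 2(a) for that insertion shows that the output is storable.

Let $k\ge1$, and suppose that $F_{i-1}$ is regular of height $t+i-1$. This height is at most $(K-k+1)m$, so the induction hypothesis applies. Thus $D_{C_i}$ is $(T_{k-1},\pi_{k-1})$-gapped. By storability, $F_{i-1}-D_{C_i}$ has a guarantee for a class of rate $b_{t+i-1}-\beta=b_{t+i}+\beta$. Lemma 2(a) then gives

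$$Q_{P_i}(s)\in\mathcal E(\hat\sigma_{t+i},\hat M_{t+i}),\qquad D_{P_i}\succeq_{\hat\sigma_{t+i},\hat M_{t+i}}P_i.$$

After $P_i$ is inserted, the free density is $2\beta+\varepsilon-\lambda>\delta$, so the next insertion is possible. For $i<m$, the set $F_i$ contains $D_{P_i}$ and has density $b_{t+i}+\varepsilon$. It is therefore regular of height $t+i$, and the loop can continue.

After the loop, Lemma 5 with $\nu=\lambda$ gives a free set of density $\delta$ that is $(T_{k-1}/K^2,\ \pi_{k-1}+6\gamma)$-gapped. By (3), $P_m$ meets the hypothesis of Lemma 4. That lemma gives a storable output of density $2\lambda$ that is $(KT_{k-1},\ \pi_{k-1}+10\gamma)$-gapped. ∎

**Proof of Theorem 1:** Start with all slots free. Insert $P$ of rate $\frac12$, insert a class of rate $\frac12-\varepsilon$, and remove $P$. By Lemma 2(a) with $\Psi=\ell$, the free set is regular of height 0. Run $\mathrm{Build}(K)$ in it, and let $H$ be the output.

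Let $N_k$ bound the number of insertions in $\mathrm{Build}(k)$. We may take $N_0=K^{O(1)}$ and $N_k=m(N_{k-1}+4)+7K^{2K}$. Thus the number $N'$ of insertions made so far is at most $K^{O(K)}$. It is also at least $m^K$.

Now insert and immediately remove a class of rate $\lambda$, and repeat this $200N'/\lambda$ times. These classes travel one hop, and together they carry at least a fraction $200/201$ of all flits. Each is served in the set $H$, which is independent of its arrivals. Each of their flits therefore waits at least $T_K$ cycles with probability at least $1-\pi_K$. For large $K$, at least 99% of all flits wait $T_K\ge K^K$ cycles or more.

The average hop count is the sum of the link loads divided by the sum of the rates. It is at most $2/\lambda\le1/\varepsilon$.

To see that means are finite, let $A$ be inserted into the free set $F$ while $A_1,\dots,A_n$ are present. By (1),

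$$(A-F)(r,s]\le\sum_jQ_{A_j}(r)-\Big(\ell-A-\sum_jA_j\Big)(r,s]. \tag{7}$$

The sum in parentheses has drift at least $\varepsilon$. By Lemma 1 and induction over the insertions, every queue length has a finite exponential moment. Little's law then gives finite mean waiting times.

Finally, Table 1 gives spare capacity $K^{-C}$, and $N\le K^{C'K}$, for absolute constants $C$ and $C'$. For an arbitrary small $\varepsilon$, take $K=\lfloor\varepsilon^{-1/C}\rfloor$. The loads are then at most $1-\varepsilon$, and the average hop count is at most $1/\varepsilon$. Moreover, $K^K\ge\exp(\varepsilon^{-1/C})$ and $K^K\ge N^{1/C'}$. The theorem follows with $c=\min\{1/C,1/C'\}$. ∎

## 6 Implications

### 6.1 Analytical Performance Models

**Corollary 1.** *Fix $d$. Suppose a model estimates the average waiting time to be at most $(\varepsilon^{-1}\ln N)^d$ whenever all link loads are at most $1-\varepsilon$. For every sufficiently small $\varepsilon$, there is a traffic pattern on a line for which its estimate is too low by a factor of at least $\exp(\varepsilon^{-c}/2)$.*

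**Proof:** Use the pattern of Theorem 1, and put $T=\max\{\exp(\varepsilon^{-c}),N^c\}$. The true average is at least $0.99T$. The estimate is bounded by a polynomial in $\ln T$, so it is at most $0.99\sqrt T$ for small $\varepsilon$. ∎

Two-moment decomposition is of this kind. With unit service times, the usual rules for merging, serving and splitting flows [4] replace each squared coefficient of variation by a convex combination of earlier ones and the constants 0 and 1. These coefficients therefore stay bounded. With one class per injection queue, the formulas of [1] then divide a bounded quantity by a spare capacity at most twice, which gives an estimate of $O(\varepsilon^{-2})$.

### 6.2 The Role of the Arbitration Rule

The large waiting times come from the priority given to flits in the network. For comparison, we recall the farthest-first argument of [10, 11].

Suppose routers can buffer passing flits and always forward a flit with the farthest destination. Fix a router $d$. The flits that must cross link $d-1$ have priority over all other flits on every earlier link. In slot time, their total backlog before router $d$ evolves as a single queue with unit service, load at most $1-\varepsilon$, and arrival variance at most 1.

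A flit bound for $d$ is delivered by the end of the current busy period of this queue. Its mean queuing delay is therefore $O(\varepsilon^{-2})$. This holds for every $N$ and every traffic pattern with these loads, including that of Theorem 1.

### 6.3 Linear Probing without Moves

Consider a cyclic hash table with $n$ cells and a fully random hash function. An insertion takes the first cell, at or after its hash position, that holds no live key. A deletion vacates a cell, and no key is ever moved. Tombstones may be kept or cleared by any rule, such as that of [17].

**Corollary 2.** *Let $\varepsilon$ be sufficiently small, and let $n$ be sufficiently large in terms of $\varepsilon$. There is a sequence of insertions of distinct keys and deletions, independent of the hash function, that keeps the load at most $1-\varepsilon$ and whose last insertion probes at least $\exp(\varepsilon^{-c})$ cells with probability at least $0.9$.*

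**Proof:** Take the Poisson version of the program in Theorem 1, up to the output $H$. Replace each class of rate $\nu$ by a batch of $\lfloor\nu n\rfloor$ new keys, and each removal by the deletion of that batch.

For one batch, let $A_s$ count its keys that hash to cell $s$, and let $Q(s)$ count those that probe $s$ and move on. Let $F$ be the set of vacant cells before the batch. Then $Q(s)=(Q(s-1)+A_s-F_s)^+$. Some cell stays vacant, so (1) holds with the supremum restricted to $0\le s-r<n$.

The counts $A(I)$ are binomial and independent across batches. Their positive exponential moments are at most those of the corresponding Poisson counts. By (7) and the proof of Lemma 1, each $Q(s)$ has an exponential moment bounded uniformly in $n$. For the same reason, the probability that $(A-F)(r,s]>0$ for some $s-r\ge L$ tends to zero as $L\to\infty$, uniformly in $n$.

On any fixed window, the hash counts converge to independent Poisson variables. By induction over the finitely many batches, the vacant set on that window converges in distribution to the free set of the program. A further new key therefore finds no vacancy in its first $T_K$ probes with probability at least $1-\pi_K-o(1)$. ∎

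Repeatedly deleting this last key and inserting another new key makes the expected amortized cost per operation $\Omega(\exp(\varepsilon^{-c}))$ as well.

## 7 Conclusion

On a line of priority routers with Bernoulli sources and unit service times, a spare capacity of $\varepsilon$ on every link does not ensure waiting times polynomial in $1/\varepsilon$. A suitable choice of rates and destinations on a sufficiently long line makes almost all flits wait $\exp(\varepsilon^{-c})$ cycles. A worst-case accuracy guarantee for decomposition models must therefore restrict the traffic or the network size. We have not determined the best exponent $c$, or the smallest network in which the effect becomes significant.

## Appendix A

**Proof of Lemma 1:** Part 1 follows from the inequalities of Jensen and Markov. Part 2 is Hölder's inequality with exponents $(\sigma_1+\sigma_2)/\sigma_1$ and $(\sigma_1+\sigma_2)/\sigma_2$.

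For part 3, let $\xi$ be Bernoulli or Poisson with mean $\nu\le1$. For $|u|\le1$,

$$\mathbb E\,e^{u(\xi-\nu)}\le e^{\nu(e^u-1-u)}\le e^{u^2}.$$

By independence, every $n$-sum $\Theta$ satisfies

$$\mathbb E\exp\big(u\,[\Theta(I)-\mathbb E\Theta(I)]\big)\le\exp(nu^2|I|)\qquad(|u|\le1). \tag{8}$$

For $n\ge1$, taking $u=-\kappa/2n$ shows that $\kappa t/2-\Theta(I_t)\in\mathcal E(2n/\kappa,0)$. Part 2 then gives

$$Z_t-\Theta(I_t)+\kappa t/2\in\mathcal E(\sigma',M).$$

For $n=0$ this is immediate. Bounding the supremum by a sum,

$$\mathbb E\exp\Big(\frac1{\sigma'}\sup_t[Z_t-\Theta(I_t)]\Big)\le e^M\sum_{t\ge0}e^{-\kappa t/2\sigma'}\le e^M\Big(1+\frac{2\sigma'}\kappa\Big).\qquad∎$$

**Proof of Lemma 2:** A slot stays free only if the queue of $A$ is empty after that slot. Fix $r\le s$.

(a) Let $u\le r$ be the last slot with $Q_A(u)=0$. It exists because $G$ has positive density. No slot of $(u,r]$ belongs to $G$, so $G(r,s]=G(u,s]\ge(E-A)(u,s]$. Hence

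$$(\Psi-A-G)(r,s]\le\sup_{u\le r}\Big[(\Psi-E)(u,s]-(\Psi-A)(u,r]\Big].$$

By (1),

$$(A-D_A)(r,s]\le Q_A(s)=\sup_{u\le s}\Big[(\Psi-E)(u,s]-(\Psi-A)(u,s]\Big].$$

Apply Lemma 1(3) to both suprema.

For (b) and (c), let $u$ be the last slot of $G$ in $(r,s]$, with $u=r$ if there is none. Every arrival of $A$ in $(r,u]$ is served in $(r,u]$, and $A$ takes every slot of $E$ in $(u,s]$.

(b) We have $D_A(r,s]\ge A(r,u]+E(u,s]$. Therefore

$$(\Psi-D_A)(r,s]\le\max_{r\le u\le s}\Big[(\Psi-E)(u,s]-(A-\Psi)(r,u]\Big],$$

and Lemma 1(3) applies.

(c) We have $(F-G)(r,s]\ge(D+A)(r,u]+F(u,s]$. Therefore

$$(\Psi+A)(r,s]-(F-G)(r,s]\le\max_{r\le u\le s}\Big[(\Psi-D)(r,u]+(P-F)(u,s]-(P-\Psi-A)(u,s]\Big].$$

Apply parts 2 and 3 of Lemma 1. When $\Psi=0$, the first term in the bracket is nonpositive and can be dropped. ∎
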